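\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}

\title{Resilient Consensus of Second-Order Agents with Bounded Delays:\\
A Short Proof by a Limit Trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dibaji and Ishii studied sampled-data double integrators that discard extreme
position values in order to withstand at most $f$ malicious agents. Their main
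theorem states that, with asynchronous updates, bounded delays and suitable
gains, $(2f+1)$-robustness of the graph is sufficient for resilient consensus
and $(f+1,f+1)$-robustness is necessary. We give a short, self-contained proof.
It passes to a limit of time shifts and applies robustness once, to the agents
resting at the two extreme positions. No matrix representation or contraction
estimate is needed. The proof covers all the original parameters except one
degenerate case ($f=0$, sampling period one, and an agent whose weights sum to
one), in which we show that the original sufficiency statement is false.
\end{abstract}

\section{Introduction}

Consensus protocols let vehicles or sensors settle on a common value through
local interaction, but one agent that disobeys the protocol may steer all the
others. Mean Subsequence Reduced (MSR) algorithms guard against this at little
cost. Given a bound $f$ on the number of adversaries, each normal agent drops up
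to $f$ large and $f$ small values before averaging. For synchronous first-order
agents, \citet{LeBlanc13} identified graph robustness as the property that
decides whether this succeeds, and \citet{Vaidya12} found the corresponding
condition for Byzantine adversaries. \citet{DI15,DI17} extended the theory to
sampled-data double integrators through their position-based algorithm, DP-MSR.
Their main result \citep[Theorem~4.2]{DI17} allows asynchronous updates and
time-varying bounded delays.

The usual convergence proofs for such algorithms are quantitative. Following
\citet{LeBlanc13}, \citet{DI17} build a sequence of thresholds from the smallest
positive entry of an augmented system matrix. They then show that agents cross
these thresholds one after another, invoking robustness for each crossing. The
threshold method also appears in later work such as \citet{YI22}. The proof of
\citet{Vaidya12} instead propagates a bound through successive layers of the
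graph to obtain a contraction factor.

A second tradition is qualitative and relies on nested convex hulls and
compactness \citep{Moreau05,Lorenz10}. The closest work to ours is
\citet{AM19}. They take a trajectory in the $\omega$-limit set and examine the
agents that remain at its maximum and minimum. That idea is also the basis of the
present proof. Their theorem concerns first-order agents in continuous time,
without delays and with bounded adversarial signals, and its proof uses weak
invariance for a differential inclusion. It does not cover the model considered
here.

In this paper we prove the theorem of \citet{DI17} by an elementary limit
argument. Three points make it short. (i)~The second-order dynamics enter
through one scalar identity. (ii)~Only this identity and elementary bounds are
passed to the limit, so we need no limiting description of the filter, the
delays or the adversaries. (iii)~Robustness is applied to a single pair of sets,
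with no thresholds and no counting of steps. The only tool is a diagonal
subsequence.

We keep the original gain condition and obtain the original safety interval, for
every delay bound. One case has to be excluded: $f=0$, sampling period one, and
an agent whose weights sum to one. There the original sufficiency statement
fails. For $f\ge1$ nothing is excluded.

Section~\ref{sec:setup} fixes the model, and Section~\ref{sec:async} contains the
proof and two consequences. Section~\ref{sec:example} gives the counterexample
for the excluded case. Section~\ref{sec:conclusion} closes the paper.

\section{Problem Setup}\label{sec:setup}

\subsection{Graph Theory Notions}

Let $\cG=(\cV,\mathcal{E})$ be a finite directed graph, and let
$\cN_i=\{j:(j,i)\in\mathcal{E}\}$ be the set of neighbors of node $i$. For
$\cV_1\subset\cV$, write
$\cX^r_{\cV_1}=\{i\in\cV_1:|\cN_i\setminus\cV_1|\ge r\}$.

\begin{definition}[\citealp{LeBlanc13}]
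The graph is \emph{$(r,s)$-robust} if all nonempty disjoint sets
$\cV_1,\cV_2\subset\cV$ satisfy
\[
\cX^r_{\cV_1}=\cV_1,\quad\text{or}\quad \cX^r_{\cV_2}=\cV_2,\quad\text{or}\quad
|\cX^r_{\cV_1}|+|\cX^r_{\cV_2}|\ge s .
\]
It is \emph{$r$-robust} if it is $(r,1)$-robust, that is, if one of any two such
sets has a member with at least $r$ neighbors outside that set.
\end{definition}

\subsection{Second-Order Consensus Protocol}

Agent $i$ has position $x_i$, measured from its formation offset, and velocity
$v_i$. With sampling period $T>0$, these evolve for $k\ge0$ by
\begin{equation}\label{eq:dyn}
x_i[k+1]=x_i[k]+Tv_i[k]+\frac{T^2}{2}u_i[k],\qquad v_i[k+1]=v_i[k]+Tu_i[k].
\end{equation}
The agents in a set $\cM$ are \emph{malicious} and choose $u_i$ freely. The
others form the set $\cH=\cV\setminus\cM$ of \emph{normal} agents, which we take
to be nonempty.

At time $k$, a normal agent $i$ holds for each neighbor $j$ a \emph{value}
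$y_{ij}[k]=x_j[k-\tau_{ij}[k]]$, where $0\le\tau_{ij}[k]\le\tau$. It applies
\begin{equation}\label{eq:control}
u_i[k]=w_i[k]-\alpha v_i[k],\qquad
w_i[k]=\sum_{j\in\cN_i}a_{ij}[k]\bigl(y_{ij}[k]-x_i[k]\bigr).
\end{equation}
The algorithm of Section~\ref{sec:alg} either discards the value of $j$, in which
case $a_{ij}[k]=0$, or keeps it, in which case $a_{ij}[k]\ge\gamma$ for a constant
$\gamma\in(0,1)$. Moreover, $\sum_j a_{ij}[k]\le\sigma$ for a constant
$\sigma\le1$. The initial data $x_i[-\tau],\dots,x_i[0]$ and $v_i[0]$ are
arbitrary.

We assume the gain condition of \citet{DI17},
\begin{equation}\label{eq:gain}
1+\frac{T^2}{2}\le\alpha T\le2-\frac{T^2}{2}.
\end{equation}
It forces $T\le1$, and hence $T^2\sigma\le1$. We rule out equality:
\begin{equation}\label{eq:nondeg}
T^2\sigma<1 .
\end{equation}
In \citet{DI17}, kept values carry fixed weights $a_{ij}\ge\gamma$ with
$\sum_{j\in\cN_i}a_{ij}\le1$. If $f\ge1$, every agent with a neighbor discards at
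least one value. We may then take $\sigma=1-\gamma$, and \eqref{eq:nondeg} is
automatic. Thus \eqref{eq:nondeg} removes only the case where $f=0$, $T=1$ and
some agent's weights sum to one. Section~\ref{sec:example} shows that it cannot
be dropped.

\subsection{Resilient Consensus}

The \emph{$f$-total} malicious model admits every $\cM$ with $|\cM|\le f$. The
wider \emph{$f$-local} model admits every $\cM$ with $|\cN_i\cap\cM|\le f$ for all
$i\in\cH$.

\begin{definition}
The network reaches \emph{resilient consensus} if the following hold for every
admissible $\cM$ and all initial data, malicious inputs, update times and delays.
\begin{enumerate}
\item \emph{Safety:} The normal positions stay in a bounded interval that depends
only on the initial data of the normal agents.
\item \emph{Agreement:} There is a point $c$ of this interval such that
$x_i[k]\to c$ and $v_i[k]\to0$ for all $i\in\cH$.
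\end{enumerate}
\end{definition}

\section{Networks with Partial Asynchrony and Delay}\label{sec:async}

\subsection{Asynchronous DP-MSR Algorithm}\label{sec:alg}

When a normal agent makes an update, it compares the latest values of its
neighbors with its own position, which we call the \emph{reference}. Of the
values at or above the reference it discards the $f$ largest, or all of them if
there are fewer than $f$. It treats the values at or below the reference
symmetrically. Between updates, the values and weights in \eqref{eq:control} are
held, while $x_i[k]$ and $v_i[k]$ are current.

Held values obey the delay bound, so the reference in force at time $k$ is one of
$x_i[k-\tau],\dots,x_i[k]$.\footnote{An agent whose first update comes after time
$0$ may start from values filtered in this way during the initial history, or
keep nothing until that update. Property (F2) is used only for large $k$.} We use
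two immediate properties of the rule, together with their mirror images:
\begin{enumerate}
\item[(F1)] If a kept value is strictly above the reference, then at least $f$
other values are at least as large.
\item[(F2)] At most $f$ values strictly above the reference are discarded.
\end{enumerate}

\subsection{Scalar Representation}

Put $h=T^2/2$ and $\rho=\alpha T-1$, so that \eqref{eq:gain} reads
$h\le\rho\le1-h$. For $i\in\cH$, equations \eqref{eq:dyn} and \eqref{eq:control}
give
\begin{equation}\label{eq:vel}
v_i[k+1]+\rho v_i[k]=Tw_i[k],\qquad
x_i[k+1]-x_i[k]=\frac T2\bigl(v_i[k+1]+v_i[k]\bigr).
\end{equation}
Add to the second equation $\rho$ times the same equation at time $k-1$. The
first equation then eliminates the velocities, and for $k\ge1$ we get
\begin{equation}\label{eq:rec}
x_i[k+1]=\bigl((1-\rho)x_i[k]+hw_i[k]\bigr)+\bigl(\rho x_i[k-1]+hw_i[k-1]\bigr).
\end{equation}
This is the two-step recursion of \citet{DI15,DI17} in scalar form. As in their
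work, it yields safety by convexity.

Let $J[k]$ be the convex hull of the normal positions at times $k-\tau,\dots,k$.
For $k\ge1$, let $I[k]$ be the convex hull of $J[k-1]\cup J[k]$. The safety
interval of \citet{DI17} is
\begin{equation}\label{eq:safe}
\cS_\tau=\Bigl[\min J[0]+\min_{i\in\cH}\min\{0,(T-\alpha h)v_i[0]\},\;
\max J[0]+\max_{i\in\cH}\max\{0,(T-\alpha h)v_i[0]\}\Bigr].
\end{equation}

\begin{lemma}\label{lem:hull}
Assume the $f$-local model and \eqref{eq:gain}. For $k\ge1$, every value kept by
a normal agent at time $k$ lies in $I[k]$, and
$I[k+1]\subset I[k]\subset\cS_\tau$.
\end{lemma}

\begin{proof}
Any $f+1$ neighbors of $i\in\cH$ include a normal one. So by (F1), a kept value
is bounded above by the reference or by the value of a normal neighbor, and
likewise below. Values kept at time $k\ge0$ therefore lie in $J[k]$, and by
convexity
\[
x_i[k]+\lambda w_i[k]\in J[k]\qquad\text{for }0\le\lambda\le1 .
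\]
Using this in \eqref{eq:rec} with $\lambda=h/(1-\rho)$ and $\lambda=h/\rho$ gives
$x_i[k+1]\in(1-\rho)J[k]+\rho J[k-1]\subset I[k]$. Hence $I[k+1]\subset I[k]$.
Finally, $x_i[1]=(x_i[0]+hw_i[0])+(T-\alpha h)v_i[0]\in\cS_\tau$ and
$J[0]\subset\cS_\tau$, so $I[1]\subset\cS_\tau$.
\end{proof}

\subsection{Resilient Consensus Analysis}

Fix a trajectory. By Lemma~\ref{lem:hull}, the intervals $I[k]$ decrease to an
interval $[p,q]$, and $x_i$ and $w_i$ are bounded for $i\in\cH$. A diagonal
argument gives an infinite set $K$ of times along which all the limits
\[
\xi_i[m]=\lim_{k\in K}x_i[k+m],\qquad \omega_i[m]=\lim_{k\in K}w_i[k+m]
\qquad(i\in\cH,\ m\in\mathbb{Z})
\]
exist. The agents resting at the two ends of this limit trajectory form the sets
\[
\cA_p=\{i\in\cH:\xi_i\equiv p\},\qquad \cA_q=\{i\in\cH:\xi_i\equiv q\}.
\]
The next lemma holds on any graph.

\begin{lemma}\label{lem:limit}
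Assume the $f$-local model, \eqref{eq:gain} and \eqref{eq:nondeg}.
\begin{enumerate}
\item[(i)] The set $\cA_p$ is nonempty, and $\xi_j[m]>p$ for all
$j\in\cH\setminus\cA_p$ and all large $m$.
\item[(ii)] For $i\in\cA_p$ and $m\in\mathbb{Z}$, at most $f$ neighbors $j$ of $i$
satisfy $\liminf_{k\in K}y_{ij}[k+m]>p$.
\end{enumerate}
The mirror statements hold for $\cA_q$.
\end{lemma}

\begin{proof}
Translate the positions so that $p=0$; then $\xi_i\ge0$. Lemma~\ref{lem:hull}
gives $w_i[k]\ge-\sigma(x_i[k]-\min I[k])$, so $\omega_i\ge-\sigma\xi_i$. In the
limit, \eqref{eq:rec} becomes
\begin{equation}\label{eq:lim}
\begin{split}
\xi_i[m+1]&=\bigl((1-\rho)\xi_i[m]+h\omega_i[m]\bigr)
+\bigl(\rho\xi_i[m-1]+h\omega_i[m-1]\bigr)\\
&\ge(1-\rho-h\sigma)\,\xi_i[m]+(\rho-h\sigma)\,\xi_i[m-1].
\end{split}
\end{equation}
Both coefficients in the second line are nonnegative, and so are both brackets in
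the first. We claim that
\begin{equation}\label{eq:back}
\xi_i[m+1]=0\quad\Longrightarrow\quad\xi_i[m]=0 .
\end{equation}
This is immediate if the first coefficient is positive, as it is whenever
$\sigma<1$. Otherwise the second is positive, since the two sum to
$1-T^2\sigma$. Then $\xi_i[\ell+1]=0$ for $\ell=m,m-2,\dots$. Both brackets vanish
at each such $\ell$, so $\omega_i\le0$ at all times up to $m$. The equality in
\eqref{eq:lim} now gives $\xi_i[\ell]\le\rho\,\xi_i[\ell-2]$ for these $\ell$. As
$\xi_i$ is bounded and $\rho<1$, we again get $\xi_i[m]=0$.

(i) By \eqref{eq:back}, each $\xi_j$ is either identically zero or eventually
positive. They cannot all be eventually positive, because for every $m$
\[
\min\{\xi_j[\ell]:j\in\cH,\ m-\tau-1\le\ell\le m\}=\lim_{k\in K}\min I[k+m]=0 .
\]

(ii) Since $\xi_i\equiv0$, both brackets in \eqref{eq:lim} vanish, and
$\omega_i[m]=0$. The position and the reference of agent $i$ at time $k+m$ tend to
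$0$ along $K$. Hence every term of the sum $w_i[k+m]$ has nonnegative lower limit,
by Lemma~\ref{lem:hull}. If a neighbor $j$ as in the statement were kept at time
$k+m$ for infinitely many $k\in K$, we would obtain
\[
\omega_i[m]\ge\gamma\liminf_{k\in K}y_{ij}[k+m]>0,
\]
a contradiction. So for large $k\in K$, the values of all these neighbors are
strictly above the reference and discarded. By (F2), there are at most $f$ of
them.

Reversing the signs of all positions, velocities and inputs gives the statements
for $\cA_q$.
\end{proof}

We can now prove Theorem~4.2 of \citet{DI17}.

\begin{theorem}\label{thm:main}
Consider the network \eqref{eq:dyn}, \eqref{eq:control} with the asynchronous
DP-MSR algorithm and any delay bound $\tau\ge0$, under the $f$-total malicious
model. Resilient consensus requires $\cG$ to be $(f+1,f+1)$-robust. If $\cG$ is
$(2f+1)$-robust and \eqref{eq:gain} and \eqref{eq:nondeg} hold, then resilient
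consensus is reached with the safety interval \eqref{eq:safe}.
\end{theorem}

\begin{proof}
(Necessity) We use the standard construction \citep{LeBlanc13,DI17}. Let
$\cV_1,\cV_2$ violate $(f+1,f+1)$-robustness, and take
$\cM=\cX^{f+1}_{\cV_1}\cup\cX^{f+1}_{\cV_2}$. Then $|\cM|\le f$, and each of the
two sets contains a normal agent. Start $\cV_1$ at $0$ and $\cV_2$ at $1$, at rest
and with constant histories, and give the malicious agents zero input. As long as
neither set has moved, each of their normal members holds at most $f$ values
different from its reference. By (F1) it keeps none of these, so its input is
zero. Thus neither set ever moves, whatever the update times and delays, and
agreement fails.

(Sufficiency) Safety is Lemma~\ref{lem:hull}. By Lemma~\ref{lem:limit}(i), there
is an $m$ such that every normal neighbor $j\notin\cA_p$ of an agent $i\in\cA_p$
satisfies
\[
\liminf_{k\in K}y_{ij}[k+m]\ \ge\min_{m-\tau\le\ell\le m}\xi_j[\ell]\ >\ p .
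\]
By Lemma~\ref{lem:limit}(ii), each member of $\cA_p$ therefore has at most $f$
normal neighbors outside $\cA_p$, and so at most $2f$ neighbors outside $\cA_p$ in
all. The same holds for $\cA_q$. Both sets are nonempty, so by
$(2f+1)$-robustness they intersect. Hence $p=q$.

The intervals $I[k]$ thus shrink to the point $p\in\cS_\tau$. By
Lemma~\ref{lem:hull}, $x_i[k]\to p$ and $w_i[k]\to0$ for $i\in\cH$. Since
$0<\rho<1$, the first equation in \eqref{eq:vel} gives $v_i[k]\to0$.
\end{proof}

\subsection{Further Results and Discussions}

The sufficiency proof used only the $f$-local bound, so it also proves
Corollary~4.4 of \citet{DI17} under \eqref{eq:nondeg}. Their result for
synchronous networks (Theorem~3.3), which has a separate proof there, follows
from the same two lemmas.

\begin{corollary}
Let $\tau=0$, and assume the $f$-total model, \eqref{eq:gain} and
\eqref{eq:nondeg}. Then resilient consensus is reached, with safety interval
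$\cS_0$, if and only if $\cG$ is $(f+1,f+1)$-robust.
\end{corollary}

\begin{proof}
It remains only to show that $p<q$ contradicts $(f+1,f+1)$-robustness. Fix $m$
large enough for Lemma~\ref{lem:limit}(i) and its mirror image. Thin out $K$ so
that $z_j=\lim_{k\in K}x_j[k+m]$ exists in $[-\infty,\infty]$ for every
$j\in\cV$. The sets $\cV_1=\{j:z_j\le p\}$ and $\cV_2=\{j:z_j\ge q\}$ are disjoint,
and their normal members form the nonempty sets $\cA_p$ and $\cA_q$. By
Lemma~\ref{lem:limit}(ii), $\cX^{f+1}_{\cV_1}\cup\cX^{f+1}_{\cV_2}\subset\cM$. All
three alternatives in the definition of robustness therefore fail.
\end{proof}

With delays, the proof of Theorem~\ref{thm:main} also yields the exact graph
condition. For first-order agents, this condition is known to characterize
consensus against Byzantine adversaries \citep{Vaidya12,LeBlanc13}. \citet{YI24}
call it $(f+1)$-strict robustness and show that it suffices for first-order
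agents with malicious adversaries and delays.

\begin{corollary}
Let $\tau\ge1$, and assume the $f$-total or the $f$-local model, \eqref{eq:gain}
and \eqref{eq:nondeg}. Then resilient consensus is reached if and only if the
subgraph induced on $\cV\setminus\cM$ is $(f+1)$-robust for every admissible
$\cM$.
\end{corollary}

\begin{proof}
We showed that each member of $\cA_p$ or $\cA_q$ has at most $f$ normal neighbors
outside its set, so the stated condition forces $p=q$. Sufficiency follows as
before.

For necessity, we use the attack of \citet[Proposition~4.3]{DI17}. Let
$\cV_1,\cV_2\subset\cH$ violate the condition, and start them at rest at $0$ and
$1$ with constant histories. The malicious agents can alternate between $0$ and
$1$, since $u_j[k]$ can give $x_j[k+1]$ any value. Let all normal agents update at
every step, and choose delays in $\{0,1\}$ so that $\cV_1$ always sees the
malicious agents at $0$ and $\cV_2$ always sees them at $1$. Each member of the two
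sets then holds at most $f$ values different from its reference. As in
Theorem~\ref{thm:main}, neither set moves.
\end{proof}

\section{Numerical Example}\label{sec:example}

The following exact periodic solution shows that \eqref{eq:nondeg} cannot be
omitted from Theorem~\ref{thm:main}. Take $f=0$, $T=1$ and $\alpha=3/2$, so that
\eqref{eq:gain} holds. Let $\cG$ be the complete graph on three nodes, which is
$1$-robust, with all weights equal to $1/2$. The agents update at even times with
delay $2$ and hold their values at odd times, so $\tau=3$.

Give every agent the initial data $(x[-3],x[-2],x[-1],x[0])=(0,1,0,-1)$ and
$v[0]=0$. All agents then move identically, with $u=y-x-\frac32v$, and
\eqref{eq:dyn} gives
\[
\begin{array}{c|rrrr}
k \bmod 4 & 0 & 1 & 2 & 3\\ \hline
x[k] & -1 & 0 & 1 & 0\\
v[k] & 0 & 2 & 0 & -2\\
y[k] & 1 & 1 & -1 & -1\\
u[k] & 2 & -2 & -2 & 2
\end{array}
\]
Neither positions nor velocities converge, although all hypotheses of
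\citet[Theorem~4.2]{DI17} hold. The proof given there needs an agent's current
position to have positive weight in its next position. In \eqref{eq:rec} this
weight is $1-\rho-h\sum_ja_{ij}[k]$, which is zero here.

\section{Conclusion}\label{sec:conclusion}

We have proved the resilient consensus theorem of \citet{DI17} for
partially asynchronous networks, apart from one degenerate case in which it is
false. The proof rests on one observation: in a limit trajectory, an agent that
has left an extreme position never returns to it. The agents that stay at an
extreme must discard all their other normal neighbors, and robustness then forces
the two extremes to coincide. Unlike contraction arguments, this gives no explicit
convergence rate; the theorem itself asserts none.

\begin{thebibliography}{9}

\bibitem[Angeli and Manfredi(2019)]{AM19}
Angeli, D. and S. Manfredi (2019). On adversary robust consensus protocols
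through joint-agent interactions. arXiv:1901.02725.

\bibitem[Dibaji and Ishii(2015)]{DI15}
Dibaji, S.~M. and H. Ishii (2015). Consensus of second-order multi-agent systems
in the presence of locally bounded faults. \emph{Systems \& Control Letters} 79,
23--29.

\bibitem[Dibaji and Ishii(2017)]{DI17}
Dibaji, S.~M. and H. Ishii (2017). Resilient consensus of second-order agent
networks: Asynchronous update rules with delays. \emph{Automatica} 81, 123--132.
Statement numbers refer to arXiv:1701.03430.

\bibitem[LeBlanc et~al.(2013)]{LeBlanc13}
LeBlanc, H.~J., H. Zhang, X. Koutsoukos and S. Sundaram (2013). Resilient
asymptotic consensus in robust networks. \emph{IEEE Journal on Selected Areas in
Communications} 31(4), 766--781.

\bibitem[Lorenz and Lorenz(2010)]{Lorenz10}
Lorenz, J. and D.~A. Lorenz (2010). On conditions for convergence to consensus.
\emph{IEEE Transactions on Automatic Control} 55(7). arXiv:0803.2211.

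\bibitem[Moreau(2005)]{Moreau05}
Moreau, L. (2005). Stability of multiagent systems with time-dependent
communication links. \emph{IEEE Transactions on Automatic Control} 50(2),
169--182.

\bibitem[Vaidya et~al.(2012)]{Vaidya12}
Vaidya, N., L. Tseng and G. Liang (2012). Iterative approximate Byzantine
consensus in arbitrary directed graphs. arXiv:1201.4183.

\bibitem[Yuan and Ishii(2022)]{YI22}
Yuan, L. and H. Ishii (2022). Resilient consensus with multi-hop communication.
arXiv:2201.03214.

\bibitem[Yuan and Ishii(2024)]{YI24}
Yuan, L. and H. Ishii (2024). Asynchronous approximate Byzantine consensus: A
multi-hop relay method and tight graph conditions. arXiv:2403.07640.

\end{thebibliography}

\end{document}
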